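\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\pa}{pa}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}

\title{\bf Thinning-Based Proof of Identification in Graphical Models of Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Guo and Nabi (2026) that an intervention tree identifies the propensity score at its root. Generate each missingness indicator by comparing its propensity score with an independent uniform variable. When that variable falls below the positivity bound, the indicator equals one regardless of its parents. Intervening on a set of indicators is therefore the same as conditioning on an event, and a post-intervention law is the law of a random subsample. The theorem and its inverse probability weighted form follow from one chain of three equalities, with no sequence of fixing operations and no appeal to causal invariance. The target law and the state spaces are arbitrary, and pruned trees need no separate treatment. We make explicit an overlap condition that the weighted formula presupposes, and show that the theorem is false without it.
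\end{abstract}

\noindent{\it Keywords:} Missing not at random, missing data DAGs, propensity scores, rejection sampling, positivity.

\section{Introduction}
\label{sec:intro}

When the chance of recording a value depends on values that may themselves go unrecorded, the missing-at-random assumption of \citet{rubin76} is generally unavailable. The complete data distribution can then be recovered only under other restrictions. Directed acyclic graphs (DAGs) express such restrictions by listing the variables on which each missingness indicator may depend \citep{mohan13}. The task becomes that of identifying the propensity scores, which are the conditional probabilities of the indicators given their parents.

One approach borrows the notion of intervention from causal inference \citep{shpitser15,nabi26}. Reweighting by a known propensity score removes the edges into its indicator, and this may expose another score. The weight is available only on some rows of the data, however, so its use creates selection. \citet{bhattacharya19} control this selection through partially ordered schedules of fixing operations on kernels.

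\citet{guo26} make the approach constructive by recording the interventions in trees. Their main result, Theorem~1, states that a tree which passes a conditional independence criterion identifies the score at its root. Its proof cites the invariance of a score under other interventions, and takes the criterion to mean that the resulting kernel is identifiable. The passage from independence to an observed data formula is made in the proof of their Corollary~2, through repeated fixing and a renormalized change of measure. Two further arguments, each removing one weight at a time, address the unbiasedness of their estimating equations.

Here we replace these arguments with one observation: under the positivity bound that Guo and Nabi assume, an intervention on missingness indicators amounts to conditioning on an event. Proving this requires only the volume of a box. All the interventions at a vertex of the tree take place at once, so there is no order to choose and there are no intermediate kernels. Invariance becomes the independence of one uniform variable from the others. The identifiability step, which we prove in full, becomes a check that the probability of retaining a row can be computed from that row. The proof uses no Markov property, no d-separation theorem and no other result on graphical models.

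The trees, the criterion and the identifying formulas are due to \citet{guo26}, and we use the criterion as they do in their Corollary~2, to add a selection event to a conditioning set. Our device also has precedents. Generating a DAG from independent noise variables is standard \citep{pearl09}, and isolating an event on which a transition ignores its input is the splitting idea of \citet{athreya78} and \citet{nummelin78}. Replacing weights by random acceptance is rejection sampling \citep{vonneumann51}. Resampling of this kind has been used to correct selection bias \citep{zadrozny04}, to test constraints in post-intervention laws \citep{bhattacharya22,thams23}, and to alter a treatment mechanism \citep{keith23}. Our contribution is its use as a proof of identification, together with a clarification of the positivity that the theorem needs.

Section~\ref{sec:setup} sets out the model, and Section~\ref{sec:blocks} represents interventions by thinning. Section~\ref{sec:id} states the theorem and illustrates its hypotheses. Section~\ref{sec:est} derives the estimating equations, and Section~\ref{sec:disc} discusses scope. The appendix contains the proofs; its first two make up the entire proof of the theorem.

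\section{Problem Setup and Notation}
\label{sec:setup}

The variables $X=(X_1,\ldots,X_K)$ have an arbitrary distribution $p(X)$, the \emph{target law}. The binary indicator $R_k$ equals one when $X_k$ is recorded. We see $X_k^*=X_k$ in that case and $X_k^*=\text{``?''}$ otherwise. The distributions $p(X,R)$ and $p(X^*,R)$ are the \emph{full law} and the \emph{observed data law}. For a set $\cS$ of indicators, $\cS=1$ means that all its members equal one.

Let $\G$ be a DAG on $X\cup R$ with no edge from $R$ to $X$, and abbreviate the parents of $R_k$ by $Z_k=\pa_\G(R_k)$. The model is
\begin{equation}
p(R\mid X)=\prod_{k=1}^K \pi_k(Z_k)^{R_k}\{1-\pi_k(Z_k)\}^{1-R_k},
\qquad \pi_k>\sigma>0,
\label{eq:model}
\end{equation}
where $\pi_k$ is the \emph{propensity score} of $R_k$ and $\sigma$ is a constant. By changing each score on a null set, we may take the bound to hold everywhere.

Intervening on an indicator means evaluating the law where that indicator is one and dividing by its score. The \emph{post-intervention law} for $\cT\subseteq R$ is thus
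\begin{equation}
p_\cT(X,R)=W_\cT\,p(X,R),
\qquad
W_\cT=\prod_{R_i\in\cT}\frac{R_i}{\pi_i(Z_i)},
\label{eq:post}
\end{equation}
with $W_\emptyset=1$. We retain the members of $\cT$ as coordinates that are constantly one.

A score $\pi_k$ is \emph{identified on} $\{\cS=1\}$ if a single functional of the observed data law returns it, almost surely on that event, for every full law satisfying the stated hypotheses. For an event $B$, we write
\[
P(\,\cdot\mid Z,B)=P(\,\cdot\cap B\mid Z)/P(B\mid Z).
\]
This is the conditional law given $Z$ under $P(\,\cdot\mid B)$, and it is almost surely unique on $\{P(B\mid Z)>0\}$.

\section{Building Blocks for Identification by Thinning}
\label{sec:blocks}

We begin with the smallest graph in which an intervention is useful.

\begin{example}[Equalizing response rates]
Let $X_1\to R_2\to R_1$. The score $\pi_1(R_2)$ involves only observed variables; suppose $\pi_1(0)=1/2$ and $\pi_1(1)=3/4$. Regressing $R_2$ on $X_1$ among the rows with $R_1=1$ does not give $\pi_2$, because rows with $R_2=1$ are overrepresented. Now keep each of these rows with probability $1/2$ if $R_2=0$, and with probability $1/3$ if $R_2=1$. Every unit then survives with probability $1/4$, whatever its value of $(X,R_2)$. All survivors have $X_1$ recorded, and the same regression among them gives $\pi_2$.
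\end{example}

To describe the survivors in a general graph, let $U_1,\ldots,U_K$ be uniform on $[0,1]$, independent of one another and of $X$. Generate the indicators in topological order, and define an event for each $\cT\subseteq R$, by
\begin{equation}
R_k=\I\{U_k\le\pi_k(Z_k)\},
\qquad
A_\cT=\{U_i\le\sigma\ \text{ for all }R_i\in\cT\}.
\label{eq:coins}
\end{equation}
We use $P$ and $\E$ for probability and expectation in this construction.

\begin{lemma}[Intervention as conditioning]
\label{lem:thin}
The pair $(X,R)$ in \eqref{eq:coins} has law $p$, and for every $\cT\subseteq R$:
\begin{enumerate}
\item[(a)] $P(A_\cT\mid X,R)=\sigma^{|\cT|}W_\cT$, and the law of $(X,R)$ given $A_\cT$ is $p_\cT$;
\item[(b)] $P(R_k=1\mid Z_k,A_\cT)=\pi_k(Z_k)$ whenever $R_k\notin\cT$.
\end{enumerate}
\end{lemma}

The construction reproduces every law in the model, so it adds no assumption. Although $A_\cT$ is unobserved, part (a) shows how to imitate it: keep each row with probability $\sigma^{|\cT|}W_\cT$. By part (b), this thinning leaves the other scores unchanged. In particular, fixing the members of $\cT$ one at a time, as \citet{guo26} do, gives \eqref{eq:post} in any order, even if the scores are recomputed after each step.

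\section{Identification from Intervention Trees}
\label{sec:id}

\paragraph*{Trees and selection sets.}
An \emph{intervention tree} $\mathbb T_k$ consists of a root $R_k$, a possibly empty set $\cT_k$ of children chosen among the proper descendants of $R_k$ in $\G$, and an intervention tree rooted at each child. The selection sets of \citet{guo26} are computed from the leaves upward:
\begin{equation}
\begin{aligned}
\cS_k^x&=\{R_j:X_j\in Z_k\},
&\qquad
\tS_k&=\cS_k^x\cup\bigcup_{R_i\in\cT_k}\cS_i,\\
\cS_k^r&=\tS_k\cap Z_k,
&
\cS_k&=\cS_k^x\cup\cS_k^r.
\end{aligned}
\label{eq:sets}
\end{equation}
The parents $Z_k$ are recorded when $\cS_k^x=1$. The aim is to identify $\pi_k$ on $\{\cS_k^r=1\}$ from the rows with $\tS_k=1$. After pruning, an indicator may occur at several vertices with different subtrees. The sets in \eqref{eq:sets} always refer to the occurrence under discussion.

\paragraph*{Identification criterion and overlap.}
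The criterion at a vertex $R_k$, equation (10) of \citet{guo26}, is that $R_k\notin\tS_k$ and
\begin{equation}
R_k\ci\tS_k\setminus Z_k\mid Z_k
\quad\text{under }p_{\cT_k}.
\label{eq:criterion}
\end{equation}
Their algorithm attaches only subtrees that meet this criterion, and it checks a subtree again after pruning it. A successful tree therefore meets the criterion at every vertex. We need nothing else about how the tree was found.

Their observed data formula conditions on $Z_k$ and on the event $E_k=\{\cT_k=1,\ \tS_k=1\}$. It is defined throughout $\{\cS_k^r=1\}$ precisely when
\begin{equation}
P(E_k\mid Z_k)>0
\quad\text{almost surely on }\{\cS_k^r=1\}.
\label{eq:overlap}
\end{equation}
This \emph{overlap} condition is not listed in their theorem, but Example~\ref{ex:overlap} shows that it cannot be omitted. It is automatic under the usual assumption that every missingness pattern has positive probability given $X$ \citep{nabi26}. Indeed, take any values of the parent indicators with $\cS_k^r=1$ and set all other indicators to one; the resulting pattern belongs to $E_k$.

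\paragraph*{The identifying functional.}
Attach to each vertex the weight
\[
H_k=\I(\tS_k=1)\,W_{\cT_k}.
\]
The next two statements give Theorem~1 and Corollary~2 of \citet{guo26}, with overlap made explicit.

\begin{theorem}[Identification by an intervention tree]
\label{thm:main}
Suppose that \eqref{eq:criterion} and \eqref{eq:overlap} hold at every vertex of $\mathbb T_k$. Then $\pi_k$ is identified on $\{\cS_k^r=1\}$, and almost surely on this event
\begin{equation}
\pi_k(Z_k)=p_{\cT_k}(R_k=1\mid Z_k)
=\frac{\E[R_kH_k\mid Z_k]}{\E[H_k\mid Z_k]}.
\label{eq:main}
\end{equation}
\end{theorem}

In words, keep each row with probability proportional to $H_k$, and regress $R_k$ on its parents among the rows that remain. The subtrees supply the scores needed to compute $H_k$. The constant $\sigma$ cancels and need not be known.

\begin{corollary}[Weighted form]
\label{cor:ratio}
In the setting of Theorem~\ref{thm:main}, put $W_k=\prod_{R_i\in\cT_k}\pi_i(Z_i)^{-1}$. Almost surely on $\{\cS_k^r=1\}$,
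\[
\pi_k(Z_k)=
\frac{\E[R_kW_k\mid Z_k,\ \cT_k=1,\ \tS_k=1]}
     {\E[W_k\mid Z_k,\ \cT_k=1,\ \tS_k=1]}.
\]
\end{corollary}

The theorem requires \eqref{eq:criterion} only as an independence in the given law, whether or not the graph implies it. The following result is not used in its proof, but shows that the same construction also verifies the criterion from the graph.

\begin{proposition}[Path condition]
\label{prop:path}
Suppose that $R_k\notin\tS_k$ and that every directed path in $\G$ from $R_k$ to $\tS_k$ contains a member of $\cT_k$, possibly as its endpoint. Then \eqref{eq:criterion} holds for every law in the model.
\end{proposition}

A directed path from $R_k$ that avoids $\cT_k$ survives the intervention and contains no parent of $R_k$, so it is open given $Z_k$. The path condition thus holds whenever the criterion has been checked by d-separation, jointly or one indicator at a time. It also holds at a leaf for which $\cS_k^x$ contains neither $R_k$ nor any of its descendants, which is the case that the algorithm accepts immediately.

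\begin{example}[Nested thinning]
\label{ex:nested}
Take the graph in Figure~1(b) of \citet{guo26}, in which
\[
Z_1=\{X_4,R_2\},\quad Z_2=\{X_1,R_3\},\quad
Z_3=\{X_4,R_4\},\quad Z_4=\{X_1,X_2\}.
\]
Their algorithm gives $\cT_1=\cT_3=\emptyset$, $\cT_2=\{R_1\}$ and $\cT_4=\{R_2\}$. Hence $\tS_1=\tS_3=\{R_4\}$, $\tS_2=\{R_1,R_4\}$ and $\tS_4=\{R_1,R_2\}$, and the path condition holds at every vertex. The weights are
\[
H_1=H_3=R_4,\qquad H_2=R_1R_4/\pi_1,\qquad H_4=R_1R_2/\pi_2.
\]
Under overlap, Theorem~\ref{thm:main} identifies $\pi_1$, $\pi_2$ and $\pi_4$ in turn, and identifies $\pi_3$ on $\{R_4=1\}$. Each thinning starts from the whole sample. Thus $\pi_2$ is learned from rows with $R_4=1$, and is then applied to rows with either value of $R_4$.
\end{example}

\begin{example}[Non-identification without overlap]
\label{ex:overlap}
Keep the graph and trees of Example~\ref{ex:nested}. For $|t|<1$, let $X_1=\cdots=X_4=Y$, where $P(Y=y)=(5+ty)/10$ for $y=\pm1$. Set
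\[
\pi_4=\frac{1}{5+tY},
\qquad
\pi_j=
\begin{cases}
1,&R_{j+1}=1,\\
1/(j+1+tY),&R_{j+1}=0,
\end{cases}
\qquad j=1,2,3.
\]
Each $Z_j$ contains a copy of $Y$, and all scores exceed $1/6$. So \eqref{eq:model} holds, as does the criterion at every vertex. The possible patterns $(R_1,\ldots,R_4)$ are $1111$, $1110$, $1100$, $1000$ and $0000$. The products in \eqref{eq:model} telescope, and each of the first four patterns has joint probability $1/10$ with each value of $Y$. The last pattern has total probability $1/5$ and records nothing.

The observed data law is therefore the same for all $t$. Yet $\pi_4$ and the target law both change with $t$, although $\cS_4^r=\emptyset$. Overlap fails at the vertex $R_2$, because $R_3=0$ forces $R_4=0$. The bound $\pi_k>\sigma$ and the criterion alone thus guarantee neither the identification claimed in the theorem nor that of the target law. \citet{tikka24} give related examples in which monotone patterns destroy identification of the full law.
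\end{example}

\section{Estimating Equations}
\label{sec:est}

The estimators of \citet{guo26} solve weighted moment equations, first for the scores and then for a parameter of the target law. Both kinds of equation are unbiased by the results above.

\begin{corollary}[Unbiased estimating functions]
\label{cor:est}
In the setting of Theorem~\ref{thm:main},
\begin{equation}
\E\big[H_k\,f(Z_k)\{R_k-\pi_k(Z_k)\}\big]=0
\label{eq:score}
\end{equation}
for every integrable $f(Z_k)$. Under \eqref{eq:model} alone,
\begin{equation}
\E[W_\cR\,M(X)]=\E[M(X)]
\label{eq:target}
\end{equation}
for every $\cR\subseteq R$ and every integrable $M(X)$.
\end{corollary}

Suppose that $\cR$ contains the indicators of the variables on which $M$ depends, and that each $R_i\in\cR$ has a tree satisfying the hypotheses of Theorem~\ref{thm:main} with $\cS_i\subseteq\cR$. Then the left side of \eqref{eq:target} is a functional of the observed data law, so $\E[M(X)]$ is identified. If every indicator has such a tree, the choice $\cR=R$ identifies the target law. Equations \eqref{eq:score} and \eqref{eq:target} are the identities to which Guo and Nabi reduce their Theorems~3 and~4. The remaining step in those theorems is standard M-estimation, which we do not revisit.

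\section{Discussion}
\label{sec:disc}

\citet{guo26} distinguish two reasons why a variable may be irrelevant to a propensity score: a Markov property permits conditioning on it, or an invariance property permits intervening on it. In the construction \eqref{eq:coins} these are one fact. Selecting rows by a rule that does not involve $U_k$ leaves the regression of $R_k$ on its parents unchanged. The role of the tree is to ensure that a suitable rule can be imitated with the recorded data.

Thinning serves here as a method of proof. In a finite sample it would discard many rows, and the weighted equations of Section~\ref{sec:est} avoid that loss. Our argument also concerns soundness only. As Guo and Nabi point out, some target laws that their algorithm misses are identified by the odds ratio method of \citet{nabi20}; recent tools for proving non-identification are given by \citet{karvanen26}.

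\newpage
\appendix
\section*{Appendix}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Given $X=x$, the event $R=r$ says that $U$ lies in a box. Its $i$th side is $[0,\pi_i]$ if $r_i=1$ and $(\pi_i,1]$ if $r_i=0$, where $\pi_i$ is evaluated at $(x,r)$. By \eqref{eq:model} its volume is $p(r\mid x)$, so $(X,R)$ has law $p$. Imposing $U_i\le\sigma$ multiplies the length of the $i$th side by $\sigma r_i/\pi_i$. Hence $P(A_\cT\mid X,R)=\sigma^{|\cT|}W_\cT$. Since $P(A_\cT)=\sigma^{|\cT|}$, Bayes' rule completes (a).

For (b), acyclicity and $R_k\notin\cT$ imply that $Z_k$ and $A_\cT$ are determined by $X$ and $(U_j)_{j\ne k}$. Given them, $U_k$ is still uniform, and so $U_k\le\pi_k(Z_k)$ has probability $\pi_k(Z_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $A=A_{\cT_k}$ and $B=A\cap\{\tS_k=1\}$. By Lemma~\ref{lem:thin}(a), the law of $(X,R)$ given $A$ is $p_{\cT_k}$, and
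\begin{equation}
P(B\mid X,R)=\sigma^{|\cT_k|}H_k.
\label{eq:keep}
\end{equation}
As $H_k\ge\I(E_k)$, overlap gives $P(B\mid Z_k)>0$ almost surely on $\{\cS_k^r=1\}$. On that event,
\begin{equation}
\pi_k(Z_k)
=P(R_k=1\mid Z_k,A)
=P(R_k=1\mid Z_k,B)
=\frac{\E[R_kH_k\mid Z_k]}{\E[H_k\mid Z_k]},
\label{eq:chain}
\end{equation}
by Lemma~\ref{lem:thin}(b), the criterion \eqref{eq:criterion}, and \eqref{eq:keep}, respectively. This proves \eqref{eq:main}.

For identification, assume inductively that the theorem holds for the subtree at each child; a leaf requires no such assumption. The weight $H_k$ vanishes unless $\tS_k=1$. When $\tS_k=1$, the definitions \eqref{eq:sets} show that $Z_k$ equals its recorded version $Z_k^*$, and that every child $R_i$ has $\cS_i^x=1$ and $\cS_i^r=1$. Thus $Z_i$ is recorded and lies where $\pi_i$ is already identified. So $H_k$ is almost surely an identified function of $(X^*,R)$. By \eqref{eq:keep}, for every measurable set $C$,
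\[
P\{(Z_k,R_k)\in C\mid B\}
=\frac{\E[H_k\,\I\{(Z_k^*,R_k)\in C\}]}{\E[H_k]}.
\]
The observed data law therefore determines the law of $(Z_k,R_k)$ given $B$, and with it the term $P(R_k=1\mid Z_k,B)$ in \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
We have $H_k=\I(E_k)W_k$. Divide the numerator and denominator in \eqref{eq:main} by $P(E_k\mid Z_k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Let $D$ consist of $R_k$ and all indicators reachable from it by directed paths that avoid $\cT_k$. It is disjoint from $\tS_k$ by hypothesis and from $Z_k$ by acyclicity. On $A=A_{\cT_k}$, an indicator outside $D$ either belongs to $\cT_k$ and equals one, or has no parent in $D$. Proceeding in topological order, we find that on $A$ all these indicators are functions of $X$ and $(U_j)_{j\ne k}$. Given $A$, the variable $U_k$ is uniform and independent of those arguments. Hence $P(R_k=1\mid Z_k,\tS_k,A)=\pi_k(Z_k)$, which gives \eqref{eq:criterion} by Lemma~\ref{lem:thin}(a).
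\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
All weights are bounded by $\sigma^{-K}$, so the expectations exist. The quantity $\E[H_k\{R_k-\pi_k(Z_k)\}\mid Z_k]$ vanishes on $\{\cS_k^r=1\}$ by \eqref{eq:main}, and vanishes elsewhere because $H_k=0$ there. Multiplying by $f(Z_k)$ and taking expectations gives \eqref{eq:score}. For \eqref{eq:target}, Lemma~\ref{lem:thin}(a) gives $\E[W_\cR M(X)]=\E[M(X)\mid A_\cR]$, and $A_\cR$ is independent of $X$.
\end{proof}

\end{document}
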